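# σ-Ridge with many groups: fast rates, exact excess risk and an efficient second pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** σ-Ridge regression, due to Ignatiadis and Lolas, chooses a ridge penalty for each of $K$ feature groups by cross-validating a single noise-level parameter. They proved that for fixed $K$, in a random effects model with $p\asymp n$, its prediction risk approaches that of the best penalty vector. We determine how fast. For every $K$ the gap is at most of order $\sigma^2K/n$, under fourth-moment conditions and without requiring covariates built from independent coordinates. Optimality therefore persists whenever $K=o(n)$, and no method has a wider range. For Gaussian effects, when $K\to\infty$ more slowly than the group sizes, we find the exact leading constant of the excess risk. It can exceed the local minimax constant by an arbitrarily large factor. Running σ-Ridge a second time, with the first fit as its pilot, attains the local minimax constant among all estimators.

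## 1 Introduction

Side-information often splits the features of a regression into groups, such as assay types or functional annotations. A finer split allows more specific shrinkage, but leaves more penalties to be learned. Given $X\in\mathbb R^{n\times p}$, $Y\in\mathbb R^n$ and groups $\mathcal G_1,\dots,\mathcal G_K$ of sizes $p_1,\dots,p_K$, group-regularized ridge regression minimizes

$$\frac1{2n}\|Y-Xw\|^2+\sum_{g=1}^K\frac{\lambda_g}2\|w_{\mathcal G_g}\|^2. \tag{1}$$

We study it in the random effects model

$$Y=Xw+\varepsilon,\qquad \operatorname{Var}(w_j)=\alpha_g^2/p_g\ \ (j\in\mathcal G_g),\qquad \operatorname{Var}(\varepsilon_i)=\sigma^2, \tag{2}$$

where the $w_j$ and $\varepsilon_i$ are independent and centered. The penalties $\lambda_g^*=p_g\sigma^2/(n\alpha_g^2)$ give the best linear predictor, but they are unknown.

The σ-Ridge method of Ignatiadis and Lolas (2020), henceforth IL, estimates $\lambda^*$ by moments for each trial value of $\sigma$, and selects the trial value by leave-one-out cross-validation. Their main result (IL, Theorem 2) is that the method asymptotically predicts as well as the best penalty vector bounded away from zero. That result holds for fixed $K$ and gives no rate. We strengthen it in five ways.

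1. **Fast rate.** The gap to the best penalty vector in hindsight is at most of order $\sigma^2K/n$, for every $K\le p$ (Theorem 1). For groups of comparable size this concerns the original algorithm. A reweighting of its moment equations covers every partition.
2. **Largest possible number of groups.** Optimality holds for all $K=o(n)$. Beyond this range it fails for every estimator (Proposition 1).
3. **Weaker assumptions.** Groups may have no signal. The covariates need not be a linear image of independent variables.
4. **Exact excess risk.** For Gaussian effects and $1\ll K\ll\min_gp_g$, we compute the leading constant for σ-Ridge (Theorem 2a). It can be arbitrarily far from optimal (Corollary 2).
5. **Efficiency.** In the same regime we find the local minimax constant, and show that a second pass of σ-Ridge attains it (Theorem 2b,c).

### 1.1 Where does the fast rate come from?

IL show that the cross-validation error approximates the risk. The former fluctuates on the scale $n^{-1/2}$, so we avoid comparing the two. Given $X$, both are quadratic forms in $(w,\varepsilon)$, and the mean of each is minimized exactly at $\lambda^*$. We show that each grows quadratically away from $\lambda^*$, up to a uniform error of order $K/n$. The σ-Ridge path passes within squared distance of order $K/n$ of $\lambda^*$, so cross-validation must select a point that is about as close.

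### 1.2 Related work

Moment equations for group penalties go back to van de Wiel et al. (2016), and IL is the closest theoretical work. For one penalty, cross-validation is consistent in the proportional regime (Patil et al., 2021; Hastie et al., 2022), and Stark and Dörnemann (2026) give quantitative bounds through the uniform error of the criterion. Some of these results allow deterministic coefficients, which ours do not.

Feng and Simon (2019) tune many penalties by sample splitting. When the oracle error is of constant order, as it is here, their sharp oracle inequality has a remainder of order $\sqrt{K\log n/n}$, and their oracle uses only part of the sample. Lee and Deb (2026) and Fan et al. (2026) estimate a prior common to all coefficients.

Several ideas below come from work on a fixed number of covariance parameters. Re-solving moment equations at a preliminary estimate is iterated MINQUE, or Fisher scoring (Rao, 1972; Anderson, 1973; Brown, 1976). Trace formulae for the cost of estimated variance components appear in Kackar and Harville (1984) and Das et al. (2004). Bachoc (2014) treats leave-one-out cross-validation as an M-estimator of covariance parameters. Dicker and Erdogdu (2017) apply a uniform Hanson–Wright inequality to variance components.

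### 1.3 Outline

Section 2 defines the procedures. Section 3 gives the finite-sample theory and Section 4 the exact constants. Section 5 lists limitations. The appendices contain the remaining proofs.

## 2 The method: σ-Ridge regression with one or two passes

We parametrize (1) by $d_g=1/\lambda_g\in[0,\infty)$, so that $d_g^*=n\alpha_g^2/(p_g\sigma^2)$. For $a\in\mathbb R^K$, let $D_a$ be the $p\times p$ diagonal matrix equal to $a_g$ on $\mathcal G_g$. We use the dual norms

$$|a|_+^2=\sum_gp_ga_g^2=\|D_a\|_F^2,\qquad |a|_-^2=\sum_ga_g^2/p_g.$$

Unmarked norms are Euclidean or operator norms. Put $U=X/\sqrt n$, with column blocks $U_g$, and

$$S=U^\top U,\qquad V_d=I+UD_dU^\top,\qquad G_d=V_d^{-1},\qquad F_d=D_dU^\top G_d.$$

A subscript $*$ means $d=d^*$. The minimizer of (1) and the leave-one-out shortcut formula are

$$\widehat w(d)=\frac{F_dY}{\sqrt n},\qquad \operatorname{CV}(d)=\frac1n\sum_{i=1}^n\Big(\frac{(G_dY)_i}{(G_d)_{ii}}\Big)^2.$$

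### 2.1 The path generated by a pilot

Given a pilot $\tilde d\in[0,\infty)^K$, write $\tilde G=G_{\tilde d}$ and define

$$\widehat u_g=\|U_g^\top\tilde GY\|^2,\qquad v_g=\|\tilde GU_g\|_F^2,\qquad A_{gh}=\|U_g^\top\tilde GU_h\|_F^2.$$

For a nonrandom pilot, the error

$$z(\tilde d)=\widehat u/\sigma^2-Ad^*-v$$

has mean zero given $X$. For weights $\omega_g>0$ and a trial noise level $s$, set

$$\widehat d(s)=\operatorname*{argmin}_{d\in[0,\infty)^K}\sum_g\omega_g\big((Ad)_g+v_g-\widehat u_g/s^2\big)^2. \tag{3}$$

The output is $\widehat d=\widehat d(\widehat s)$, where $\widehat s$ minimizes $\operatorname{CV}(\widehat d(s))$ over a compact set $\mathcal S$.

### 2.2 The two procedures

**σ-Ridge** uses the constant pilot $\tilde d=\mathbf 1/\lambda_{\rm init}$. The quantities $\widehat u,v,A$ are then those of IL multiplied by the common factor $n\lambda_{\rm init}^2$. Hence $\omega_g=1$ gives exactly their algorithm.

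**Two-pass σ-Ridge** runs σ-Ridge and then repeats Section 2.1 with the pilot $\tilde d_g=\min(\widehat d_g,L)$. Here $1/L$ is a floor on the pilot penalties, and $L$ is the constant in the assumptions below.

## 3 Finite-sample optimality of σ-Ridge

Fix $L\ge2$ and $q\ge1$. We assume the following.

- **(A1)** $p\le Ln$. The partition and the number of groups are arbitrary.
- **(A2)** The rows $x_i$ are i.i.d. The eigenvalues of $\Sigma=\mathbb E x_1x_1^\top$ lie in $[1/L,L]$, and $\mathbb E(b^\top x_1)^4\le L\|b\|^4$ for all $b$.
- **(A3)** $d^*\in[0,L]^K$. The standardized $w_j$ and $\varepsilon_i$ form a vector $\xi\in\mathbb R^{p+n}$ that is independent of $X$. Its coordinates are independent, with mean zero, variance one and $\mathbb E|\xi_j|^{4q}\le m_q$.
- **(A4)** $\sigma\in\mathcal S\subset[\sigma/L,\infty)$. The value $\lambda_{\rm init}\ge1/L$ may depend on the data. The weights satisfy $\max_g\omega_gp_g\le L\min_g\omega_gp_g$.

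The weight condition holds for $\omega_g=1$ when group sizes are comparable, and always for $\omega_g=1/p_g$.

The letters $c,C$ denote positive constants that depend only on $L,q,m_q$. Probabilities and $L^q$ norms are conditional on $X$, except in statements about the law of $X$. The prediction risk and the regret are

$$R(\widehat w)=\sigma^2+\|\Sigma^{1/2}(\widehat w-w)\|^2,\qquad \operatorname{Reg}(\widehat w)=R(\widehat w)-\inf_{d\in[0,L]^K}R(d),$$

where $R(d)=R(\widehat w(d))$. The infimum is taken after seeing $w$ and the data.

**Theorem 1 (Fast rate for σ-Ridge).** *Under (A1–4) there is an event $\Omega$, determined by $X$, with*

$$\mathbb P(\Omega^c)\le\mathbb P(\|X\|^2>Ln)+Ce^{-c\sqrt n},$$

*on which σ-Ridge satisfies*

$$\mathbb E\big[\,|\operatorname{Reg}(\widehat w(\widehat d))|^q\mid X\big]^{1/q}\le C\sigma^2\frac Kn.$$

This contains Theorem 2 of IL. Their hypotheses give (A1–4) for large $L$ and some $q>1$. As in their proof, they also give $\|X\|^2\le Ln$ eventually, almost surely. By Markov's inequality and Borel–Cantelli, the regret is then $O(n^{-a})$ almost surely for every $a<1-1/q$.

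The rate cannot be improved for any partition. Below, $\mathbb P_d$ and $\mathbb E_d$ refer to the model with true parameter $d$.

**Proposition 1.** *Let $w$ and $\varepsilon$ be Gaussian, with $\sigma$ known. There is a finite set $\mathcal Q\subset[1,2]^K$, not depending on $X$, such that on $\Omega$ every estimator satisfies*

$$\frac1{|\mathcal Q|}\sum_{d\in\mathcal Q}\mathbb P_d\big(\operatorname{Reg}(\widehat w)\ge c\sigma^2K/n\big)\ge\frac1{192}.$$

Thus, when $\mathbb P(\|X\|^2>Ln)\to0$, regret tending to zero in probability uniformly in $d^*$ is achievable if and only if $K=o(n)$.

### 3.1 Comparison with the Group Lasso

IL compare σ-Ridge with the Group Lasso for fixed $K$. The comparison extends to many groups, any number of which may be null. Let $\widehat w^{\rm gl}(\lambda)$ minimize (1) with the penalty replaced by $\lambda\sum_g\sqrt{p_g/p}\,\|w_{\mathcal G_g}\|$.

**Corollary 1.** *Under (A1–4), on $\Omega$,*

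$$R(\widehat d)\le\inf_{\lambda\ge\sigma/L}R(\widehat w^{\rm gl}(\lambda))+O_{\mathbb P}(\sigma^2K/n).$$

### 3.2 Proof of Theorem 1

We use three lemmas, proved in Appendix A. The first defines $\Omega$. Write $U_{-i}$ for $U$ without row $i$.

**Lemma 1 (Design).** *There are a constant $\beta>0$ and an event $\Omega$, with the probability stated in Theorem 1, on which $\|U\|^2\le L$ and:*

*(a) $\|U_{-i}b\|\ge c\|b\|$ for all $i$ and all $b$ with at most $\beta n$ nonzero entries. In addition, all columns of $U$ have norm at least $c$.*

*(b) $\|UD_aU^\top-V_*\Lambda\|_F\ge c|a|_+$ for all $a\in\mathbb R^K$ and all diagonal $\Lambda$.*

**Lemma 2 (Moment equations).** *On $\Omega$, every pilot $\tilde d\in[0,L]^K$ satisfies $c|a|_+^2\le a^\top Aa\le C|a|_+^2$ and*

$$|\widehat d(\sigma)-d^*|_+\le C|z(\tilde d)|_-,\qquad \sup_{s\in\mathcal S}|\widehat d(s)|_+\le C\big(\sqrt n+|z(\tilde d)|_-\big).$$

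*Moreover, $\sup_{0\le h\le L}|z(h\mathbf 1)|_-^2$ has $L^q$ norm at most $CK$.*

With many groups, some coordinates of $\widehat d(s)$ can be very large. We therefore work on the sets

$$\mathcal D_T=\Big\{d\in[0,\infty)^K:\sum_{g:\,d_g>T}p_g\le\beta n\Big\},\qquad T\ge L.$$

We measure distance by $\rho(d)=|t(d)-t(d^*)|_+$, where $t_g(d)=d_g/(1+d_g)$. Note that $\rho(d)\le|d-d^*|_+$ and $\rho(d)^2\le p$.

**Lemma 3 (Quadratic growth).** *On $\Omega$, for each $T\ge L$ there is a random $Z\ge0$ with $\|Z\|_{L^q}\le C_TK$ such that, for both $\mathcal L=nR/\sigma^2$ and $\mathcal L=n\operatorname{CV}/\sigma^2$,*

$$c_T\rho(d)^2-Z\le\mathcal L(d)-\mathcal L(d^*)\le C_T\rho(d)^2+Z\qquad\text{for all }d\in\mathcal D_T.$$

*Also $\|F_d\|^2\le CT$ on $\mathcal D_T$, with $C$ independent of $T$.*

*Proof of Theorem 1.* Consider any pilot in $[0,L]^K$, random or not. Put $\zeta=|z(\tilde d)|_-$ and $\zeta_0=\big|\|\xi\|^2-n-p\big|/\sqrt n$. The moment inequality (T1) of Appendix A gives $\|\zeta_0^2\|_{L^q}\le C$.

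Since $\sum_{d_g>T}p_g\le|d|_+^2/T^2$, Lemma 2 puts the whole path in $\mathcal D_T$ with $T=C_1(1+\zeta/\sqrt n)$, for a constant $C_1\ge L$. Let $Z$ be the variable of Lemma 3 for $T=2C_1$.

Suppose first that $\zeta^2\le n$. Because $\operatorname{CV}(\widehat d)\le\operatorname{CV}(\widehat d(\sigma))$, Lemmas 2 and 3 give

$$c\rho(\widehat d)^2-Z\le C\rho(\widehat d(\sigma))^2+Z\le C\zeta^2+Z.$$

Lemma 3, now applied to the risk, yields

$$\rho(\widehat d)^2+\frac n{\sigma^2}\big|R(\widehat d)-R(d^*)\big|\le C(\zeta^2+\zeta_0^2+Z). \tag{4}$$

Suppose next that $\zeta^2>n$. Then $\rho(\widehat d)^2\le L\zeta^2$. By the bound on $\|F_d\|$, for both $d=\widehat d$ and $d=d^*$,

$$0\le\frac n{\sigma^2}\big(R(d)-\sigma^2\big)\le C\frac\zeta{\sqrt n}\|\xi\|^2\le C(\zeta\sqrt n+\zeta\zeta_0).$$

So (4) holds in this case too.

Finally, Lemma 3 gives $0\le R(d^*)-\inf_{[0,L]^K}R\le\sigma^2Z/n$. For a constant pilot, Lemma 2 gives $\|\zeta^2\|_{L^q}\le CK$. Taking $L^q$ norms in (4) completes the proof. ∎

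## 4 Exact excess risk and efficiency

We now take a sequence of problems, with designs in $\Omega$, and add one assumption.

- **(A5)** $w$ and $\varepsilon$ are Gaussian, $d^*\in[2/L,L/2]^K$, $K\to\infty$, and $K/p_{\min}\to0$, where $p_{\min}=\min_gp_g$.

For equal groups and $p\asymp n$, this allows $1\ll K\ll\sqrt n$. Under $\mathbb P_d$ the estimator $\widehat w(d)$ is the Bayes rule. Define the normalized excess risk

$$\mathcal E_d(\widehat w)=\frac n{\sigma^2}\,\mathbb E_d\big[R(\widehat w)-R(d)\mid X\big].$$

It differs from the normalized expected regret by a term that is the same for all estimators.

Define the symmetric $K\times K$ matrix $J$ by

$$a^\top Ja=\big\|\Sigma^{1/2}(I+D_*S)^{-1}D_aU^\top G_*^{1/2}\big\|_F^2.$$

For a nonrandom pilot $\tilde d$, with $A$ as in Section 2.1, put

$$B_{gh}=\|U_g^\top\tilde GV_*\tilde GU_h\|_F^2,\qquad \kappa(\tilde d)=2\operatorname{tr}(JA^{-1}BA^{-1}).$$

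At $\tilde d=d^*$ we have $B=A=:A_*$, and we write

$$\kappa_*=\kappa(d^*)=2\operatorname{tr}(JA_*^{-1}).$$

Lemmas 2 and 4 show that $cK\le\kappa_*\le CK$.

**Theorem 2 (Exact constants).** *Assume (A1–5). Let $\mathcal N=\{d:\|d-d^*\|_\infty\le\epsilon_n\}$, where $\epsilon_n\to0$ and $\epsilon_n^2p_{\min}\to\infty$.*

*(a) Suppose $1/\lambda_{\rm init}-h_n\to0$ in probability, for nonrandom $h_n\in[0,L]$. Then σ-Ridge has*

$$\mathcal E_{d^*}=\kappa(h_n\mathbf 1)+o(K).$$

*(b) For any $\lambda_{\rm init}$ allowed by (A4), two-pass σ-Ridge has*

$$\sup_{d\in\mathcal N}|\mathcal E_d-\kappa_*|=o(K).$$

*(c) Every estimator, even one that knows $\sigma$, $\Sigma$ and $\mathcal N$, has*

$$\sup_{d\in\mathcal N}\mathcal E_d\ge\kappa_*-o(K).$$

To leading order, then, cross-validating the noise level costs nothing. The efficiency of σ-Ridge is decided by its pilot.

### 4.1 The cost of a constant pilot

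For isotropic features, the effect of the pilot reduces to a single number $\varrho$.

**Corollary 2.** *Assume in addition that $X$ has i.i.d. $N(0,1)$ entries, that the groups have equal size, and that $L>\limsup(1+\sqrt{p/n})^2$. For a nonrandom pilot $\tilde d\in[0,L]^K$, put*

$$\mu=\frac{\operatorname{tr}G_*}n,\qquad \chi=\frac{\|F_*\|_F^2}n,\qquad \varrho=\frac{\operatorname{tr}(G_*)\operatorname{tr}(\tilde GV_*\tilde G)}{(\operatorname{tr}\tilde G)^2}.$$

*Then*

$$\kappa(\tilde d)=\frac{2(1+\chi)}\mu\sum_{g=1}^K\frac{(\varrho+\mu d_g^*)^2}{(1+\mu d_g^*)^3}+o_{\mathbb P}(K).$$

By Cauchy–Schwarz, $\varrho\ge1$, and $\varrho=1$ at $\tilde d=d^*$.

As an example, take $p=4n$ and $M\ge1$. Let $d_g^*=M$ on one eighth of the groups and $d_g^*=1$ on the rest. With probability tending to one, the spectrum of $UU^\top$ lies in $[1/2,10]$ and $\operatorname{tr}V_*\ge Mn/3$. Every constant pilot then gives a matrix $\tilde G$ of condition number at most $20$. The strong groups contain $n/2$ columns, so at least $n/2$ eigenvalues of $V_*$ are at most $11$, and $\mu\ge1/22$. Hence $\varrho\ge M/(66\cdot400)$.

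Keeping only the weak groups in the sum, and using $\mu\le1$, gives

$$\kappa(h_n\mathbf 1)/\kappa_*\ge\tfrac7{64}\varrho^2-o_{\mathbb P}(1).$$

For large $M$, the second pass therefore reduces the excess risk by a factor of order at least $M^2$, whatever the value of $h_n$.

### 4.2 Proof of Theorem 2

Part (c) and the next two lemmas are proved in Appendix B.

**Lemma 4 (Local expansion).** *Let $\mathcal L$ be either criterion in Lemma 3, and let $b_{\mathcal L}=\nabla\mathcal L(d^*)$. Then $\|a^\top b_{\mathcal L}\|_{L^4}\le C|a|_+$ for nonrandom $a$. There is a nonrandom symmetric $J_{\mathcal L}$, with $c|a|_+^2\le a^\top J_{\mathcal L}a\le C|a|_+^2$, such that every random $\delta$ with $|\delta|_+=O_{\mathbb P}(\sqrt K)$ satisfies*

$$\mathcal L(d^*+\delta)-\mathcal L(d^*)=\delta^\top J_{\mathcal L}\delta+b_{\mathcal L}^\top\delta+o_{\mathbb P}(K).$$

*For the risk, $J_{\mathcal L}=J$.*

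**Lemma 5 (Data-driven pilots).** *In case (a), let $\tilde d$ be the pilot and $d^\circ=h_n\mathbf 1$. In case (b), let $\tilde d$ be the second pilot and $d^\circ=d^*$. Under $\mathbb P_{d^*}$,*

$$\|\tilde d-d^\circ\|_\infty=o_{\mathbb P}(1),\qquad |z(\tilde d)-z(d^\circ)|_-=o_{\mathbb P}(\sqrt K),\qquad \big\||z(\tilde d)|_-\big\|_{L^4}\le C\sqrt K.$$

*Proof of Theorem 2(a,b).* We first work under $\mathbb P_{d^*}$. A superscript $\circ$ marks quantities computed with the pilot $d^\circ$. Errors in parameter vectors are measured in $|\cdot|_+$.

*Step 1: the constraints are inactive.* By (4) and Lemma 5, both $\rho(\widehat d)^2$ and $n|R(\widehat d)-R(d^*)|/\sigma^2$ are $O(K)$ in $L^2$. Since $K/p_{\min}\to0$, it follows that $\|\widehat d-d^*\|_\infty=o_{\mathbb P}(1)$ and $|\widehat d-d^*|_+=O_{\mathbb P}(\sqrt K)$. The same holds for $\widehat d(\sigma)$, by Lemma 2.

With probability tending to one, both vectors are therefore positive and solve the linear system in (3) exactly. With $z=z(\tilde d)$,

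$$\widehat d(\sigma)-d^*=A^{-1}z,\qquad \widehat d-\widehat d(\sigma)=\Big(\frac{\sigma^2}{\widehat s^{\,2}}-1\Big)\big(d^*+A^{-1}(v+z)\big).$$

*Step 2: linearization.* From $\|G_d-G_{d'}\|\le L\|d-d'\|_\infty$ we get

$$|(A-A^\circ)a|_-\le C\|\tilde d-d^\circ\|_\infty|a|_+,\qquad |v-v^\circ|_-\le C\|\tilde d-d^\circ\|_\infty\sqrt p.$$

Put $\delta_0=(A^\circ)^{-1}z^\circ$ and $m=d^*+(A^\circ)^{-1}v^\circ$. Then

$$A^{-1}z=\delta_0+o_{\mathbb P}(\sqrt K),\qquad d^*+A^{-1}(v+z)=m+o_{\mathbb P}(\sqrt p).$$

Also $|m|_+\ge c\sqrt p$, because $(A^\circ m)_g\ge v_g^\circ\ge cp_g$. With $m_0=m/|m|_+$, there is thus a scalar $\ell=O_{\mathbb P}(\sqrt K)$ such that

$$\widehat d-d^*=\delta_0+\ell m_0+o_{\mathbb P}(\sqrt K).$$

*Step 3: cross-validation moves the estimate little.* Write $J',b'$ for the quantities of Lemma 4 for cross-validation. The inequality $\operatorname{CV}(\widehat d)\le\operatorname{CV}(\widehat d(\sigma))$ becomes

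$$\ell^2\,m_0^\top J'm_0+\ell\,m_0^\top(2J'\delta_0+b')\le o_{\mathbb P}(K).$$

Here $m_0^\top b'=O_{\mathbb P}(1)$ by Lemma 4. Moreover, $m_0^\top J'\delta_0=a^\top z^\circ$ for a nonrandom $a$ with $|a|_+\le C$. This is a centered quadratic form in $Y/\sigma$ with matrix $G^\circ UD_aU^\top G^\circ$, so it is $O_{\mathbb P}(1)$ by (T1). Since $K\to\infty$, we conclude that $\ell=o_{\mathbb P}(\sqrt K)$.

*Step 4: expectations.* Lemma 4 for the risk, with gradient $b$, gives

$$\frac n{\sigma^2}\big(R(\widehat d)-R(d^*)\big)=\delta_0^\top J\delta_0+b^\top\delta_0+o_{\mathbb P}(K).$$

The left side and the two main terms are $O(K)$ in $L^2$, so the remainder has mean $o(K)$.

The gradient $b$ is linear in $\widehat w(d^*)-w$, with coefficients determined by $Y$. Thus $\mathbb E[b\mid Y]=0$ and $\mathbb E\,b^\top\delta_0=0$. The covariance formula for Gaussian quadratic forms gives $\operatorname{Cov}(z^\circ)=2B^\circ$. Hence $\mathcal E_{d^*}=\kappa(d^\circ)+o(K)$.

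*Step 5: uniformity in (b).* For large $n$, Lemma 1(b) remains true with $V_d$, $d\in\mathcal N$, in place of $V_*$ and a smaller constant. Indeed, it is immediate when $\|\Lambda\|_F\ge2L|a|_+$, and otherwise its left side changes by at most $2L^2\epsilon_n|a|_+$. Steps 1–4 therefore apply to any sequence of true parameters in $\mathcal N$. Over $\mathcal N$, the constant $\kappa_*$ varies by $O(\epsilon_nK)$. ∎

## 5 Discussion

Cross-validating one parameter is enough to learn $K$ penalties at the optimal rate, and a second pass gives the optimal constant. Several restrictions remain. As in IL, the coefficients are random, and the trial noise levels and competing penalties are bounded away from zero. The signal per feature is bounded through $d_g^*\le L$. The exact constants are proved only for Gaussian effects with $1\ll K\ll p_{\min}$ and no null groups. We do not know whether the weights $\omega_g=1$ attain the rate $K/n$ for very unequal groups.

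## A Proofs for Section 3

Put $y=Y/\sigma$ and $\theta=\sqrt n\,w/\sigma$. On $\Omega$, both are bounded linear images of $\xi$, and $\operatorname{Cov}(y)=V_*$. Write $\langle M\rangle=\xi^\top M\xi-\operatorname{tr}M$. We use three published inequalities.

- **(T1)** (Whittle, 1960.) If a vector has independent centered coordinates with bounded $4q$-th moments, its centered quadratic form with matrix $M$ has $L^{2q}$ norm at most $C\|M\|_F$.
- **(T2)** (Rudelson and Vershynin, 2013.) If the coordinates are also bounded, the form exceeds $C(\sqrt x\|M\|_F+x\|M\|)$ in absolute value with probability at most $2e^{-x}$. Here $C$ depends on the bound.
- **(T3)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $r$. If the sum has mean at least $\gamma I$, then it is at least $\gamma I/2$ with probability at least $1-pe^{-\gamma/(8r)}$.

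### A.1 Lemma 1

We may assume that $n$ is large, since otherwise $\Omega$ can be taken empty. Call a row $x$ *tame* if $\sum_kx_k^4\le8L^5n$. By Markov's inequality this fails with probability at most $1/(8L^3)$. Together with the Paley–Zygmund inequality, this gives, for every unit vector $b$,

$$\mathbb P\big(x\text{ is tame and }(b^\top x)^2\ge1/(2L)\big)\ge1/(8L^3). \tag{5}$$

A tame row $u=x/\sqrt n$ has $\|u\|\le C$ and $\|u\|_\infty^2\le Cn^{-1/2}$.

**(a)** Fix a unit vector $b$. By (5) and a binomial tail bound, $\min_i\|U_{-i}b\|\ge2c_1$ with probability at least $1-e^{-cn}$. For small $\beta$, the $\beta n$-sparse unit vectors have a $(c_1/\sqrt L)$-net of size at most $e^{cn/2}$, because $p\le Ln$. A union bound proves (a) on $\{\|U\|^2\le L\}$.

**(b)** We prove the bound for any diagonal matrix $D=\operatorname{diag}(a)$, $a\in\mathbb R^p$. Let $u_j$ denote the rows of $U$, and put

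$$N(\Lambda)=UDU^\top-V_*\Lambda,\qquad \tau_j=\frac{u_j^\top Du_j}{1+u_j^\top D_*u_j}.$$

Since $N(\Lambda)_{jj}=(\tau_j-\Lambda_{jj})(V_*)_{jj}$, we have

$$\|N(\operatorname{diag}\tau)\|_F\le(1+\|V_*\|)\,\|N(\Lambda)\|_F.$$

It therefore suffices to treat $\Lambda=\operatorname{diag}\tau$. For $i\ne j$, the $(i,j)$ entry of $N(\operatorname{diag}\tau)$ is $u_i^\top b_j$, where

$$b_j=Du_j-\tau_jD_*u_j=(I+D_*u_ju_j^\top)^{-1}Du_j$$

is linear in $a$.

Let $\mathcal J$ index the tame rows among the first $\lfloor n/2\rfloor$. By (5), with probability at least $1-pe^{-cn}$, we have $\sum_{j\in\mathcal J}u_{jk}^2\ge c$ for all $k$. Condition on a first half that has this property and squared operator norm at most $L$. For $i>\lfloor n/2\rfloor$, the quadratic forms

$$f_i(a)=\mathbf 1\{i\text{ is tame}\}\sum_{j\in\mathcal J}(u_i^\top b_j)^2$$

are then independent. They satisfy

$$f_i(a)\le\mathbf 1\{i\text{ is tame}\}\cdot2L\Big(\|Du_i\|^2+\|D_*u_i\|^2\max_{j\in\mathcal J}\tau_j^2\Big)\le Cn^{-1/2}\|a\|^2.$$

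By (5),

$$\sum_i\mathbb Ef_i(a)\ge c\sum_{j\in\mathcal J}\|b_j\|^2\ge c\sum_{j\in\mathcal J}\|Du_j\|^2\ge c\|a\|^2.$$

By (T3), with probability at least $1-pe^{-c\sqrt n}$, we have $\|N(\operatorname{diag}\tau)\|_F^2\ge\sum_if_i(a)\ge c\|a\|^2$ for all $a$. ∎

### A.2 Lemma 2

We have $a^\top Aa=\|\tilde G^{1/2}UD_aU^\top\tilde G^{1/2}\|_F^2$ and $(1+L^2)^{-1}I\preceq\tilde G\preceq I$. Lemma 1(b) with $\Lambda=0$, together with $\|U\|^2\le L$, gives the bounds on $A$. In particular $c|a|_+\le|Aa|_-\le C|a|_+$.

The vector $A\widehat d(s)$ is the projection of $\widehat u/s^2-v$ on the convex cone $A[0,\infty)^K$. By (A4), a multiple of the norm used in this projection is equivalent to $|\cdot|_-$. The cone contains $Ad^*$ and $0$, and projections are nonexpansive. Hence

$$|\widehat d(\sigma)-d^*|_+\le C|z|_-,\qquad |\widehat d(s)|_+\le C\big|(\sigma/s)^2(Ad^*+v+z)-v\big|_-.$$

The path bound follows, because $|Ad^*|_-+|v|_-\le C\sqrt p$.

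Finally, $z_g(h\mathbf 1)$ and its derivative in $h$ are centered quadratic forms whose matrices have bounded norm and rank at most $2p_g$. By (T1), both have $L^{2q}$ norm at most $C\sqrt{p_g}$. Now use

$$\sup_h|z_g(h\mathbf 1)|\le|z_g(0)|+\int_0^L|\partial_hz_g(h\mathbf 1)|\,dh.$$

Square this bound, divide by $p_g$ and sum over $g$. ∎

### A.3 A uniform bound for quadratic forms

Let $\mathcal T\subset[-1,1]^K$ and $t^*\in\mathcal T$, and write $\delta=t-t^*$. A *budget* is a list of positive semidefinite matrices $Q_g$ with $\|Q_g\|\le C$ and $\operatorname{tr}Q_g\le Cp_g$. We write $Q_\delta=\sum_g\delta_g^2Q_g$. Budgets are preserved by sums, by taking diagonal parts, and by $Q_g\mapsto H^\top Q_gH$ for a fixed bounded $H$.

Call a family of matrices $(M_t)_{t\in\mathcal T}$ *regular* if, with $\Delta=M_t-M_{t^*}$, there are budgets $P,Q$ such that:

- **(R1)** $\|M_t\|\le C$, $\ \|M_t-M_{t'}\|\le C\|t-t'\|_\infty$, and $\|M_t-M_{t'}\|_F\le C|t-t'|_+$.
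- **(R2)** $\Delta\Delta^\top\preceq P_\delta$ and $\Delta^\top\Delta\preceq Q_\delta$.
- **(R3)** $\Delta=\sum_g\delta_g\dot M_g+E_t$, where $\|\dot M_g\|_F^2\le Cp_g$ and $|a^\top E_tb|\le a^\top P_\delta a+b^\top Q_\delta b$ for all $a,b$.

In this subsection, constants may also depend on those in this definition.

**Lemma 6.** *The family $D_t$ and all bounded constant families are regular. Regularity is preserved by sums, transposes, products and diagonal parts. It is preserved by inversion when the inverses are uniformly bounded.*

*Proof.* For $D_t$, take $P_g=Q_g=\dot M_g$ to be the coordinate projection on $\mathcal G_g$. Constant families, sums, transposes and property (R1) are immediate.

The increment of a product $M_tN_t$ equals each of

$$M_t\Delta^N+\Delta^MN_*,\qquad \Delta^MN_t+M_*\Delta^N,\qquad \Delta^MN_*+M_*\Delta^N+\Delta^M\Delta^N.$$

The first two expressions give (R2). The third gives (R3), because $|a^\top\Delta^M\Delta^Nb|\le a^\top P^M_\delta a+b^\top Q^N_\delta b$.

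The same reasoning applies to the increment of an inverse, which equals each of

$$-M_t^{-1}\Delta M_*^{-1},\qquad -M_*^{-1}\Delta M_t^{-1},\qquad -M_*^{-1}\Delta M_*^{-1}+M_*^{-1}\Delta M_t^{-1}\Delta M_*^{-1}.$$

For diagonal parts, use $\Delta_{ii}^2\le(Q_\delta)_{ii}$ and $|(E_t)_{ii}|\le(P_\delta+Q_\delta)_{ii}$. ∎

**Lemma 7.** *If $M_t$ is a regular family of square matrices of size $n+p$ and $0<\eta<1$, then*

$$\Big\|\sup_{t\in\mathcal T}\big(|\langle M_t-M_{t^*}\rangle|-\eta|\delta|_+^2\big)\Big\|_{L^q}\le C_\eta K.$$

*Proof.* It suffices to prove the bound with $C\eta$ in place of $\eta$ on the left, where $C$ does not depend on $\eta$. Truncate each $\xi_j$ at the level $C/\eta$ and recenter it. This gives $\xi=\xi'+\xi''$, with $\xi'$ bounded and $\operatorname{Var}\xi_j''\le\eta^2$. Let $\langle\cdot\rangle'$ denote the centered quadratic form in $\xi'$.

*The bounded part.* For $r\ge1$, the set $\{t\in\mathcal T:|\delta|_+\le r\}$ lies in the unit ball about $t^*$ of the norm $\max(|\cdot|_+/r,\|\cdot\|_\infty/2)$. It has $2^{-k}$-nets of size at most $e^{2(k+1)K}$, starting with $\{t^*\}$ at $k=0$. Join each net point to a nearest point of the preceding net. Apply (T2) to each link of level $k$, with $x+3(k+1)K$ in place of $x$. By (R1) and summation over $k$, with probability at least $1-2e^{-x}$,

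$$\sup_{|\delta|_+\le r}|\langle\Delta\rangle'|\le C_\eta\big(r\sqrt{K+x}+K+x\big)\le\eta r^2+C_\eta(K+x).$$

Use this with $r^2=2^m$ and $x+m$ in place of $x$, for all integers $m\ge0$. Since $C_\eta m\le\eta2^m+C'_\eta$, with probability at least $1-4e^{-x}$ we have

$$|\langle\Delta\rangle'|\le4\eta|\delta|_+^2+C_\eta(K+x)\qquad\text{for all }t\in\mathcal T.$$

*The truncation error.* Apply (R3), with rescaled arguments, to both terms of

$$\xi^\top E_t\xi-\xi'^\top E_t\xi'=\xi''^\top E_t\xi+\xi'^\top E_t\xi''.$$

The absolute value is at most $\sum_g\delta_g^2\Xi_g$, where

$$\Xi_g=\eta^{-1}\xi''^\top(P_g+Q_g)\xi''+\eta\big(\xi'^\top P_g\xi'+\xi^\top Q_g\xi\big),\qquad \mathbb E\,\Xi_g\le C\eta p_g.$$

Put $\gamma_g=|\langle\dot M_g\rangle-\langle\dot M_g\rangle'|+2|\Xi_g-\mathbb E\,\Xi_g|$. Since $|\delta_g|\le2$,

$$|\langle\Delta\rangle-\langle\Delta\rangle'|\le C\eta|\delta|_+^2+\sum_g|\delta_g|\gamma_g\le C\eta|\delta|_+^2+\eta^{-1}|\gamma|_-^2.$$

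By (T1), $\|\gamma_g\|_{L^{2q}}\le C_\eta\sqrt{p_g}$. Hence $|\gamma|_-^2$ has $L^q$ norm at most $C_\eta K$. ∎

### A.4 Lemma 3

**Step 1: regularity.** Let $d\in\mathcal D_T$. By continuity, we may assume in this step that $d$ is positive. Split $b=b'+b''$, where $b'$ is the part on the groups with $d_g>T$. Lemma 1(a) gives $c\|b'\|\le\|U_{-i}b\|+\sqrt L\|b''\|$. Therefore

$$\|b\|^2\le CT\;b^\top\big(D_d^{-1}+U_{-i}^\top U_{-i}\big)b.$$

So $\Psi=(D_d^{-1}+S)^{-1}$ has norm at most $CT$. Since $F_d=\Psi U^\top$ and $\Psi S\Psi\preceq\Psi$, we get $\|F_d\|^2\le CT$.

Let $W_d$ be the inverse of the diagonal part of $G_d$. By the Sherman–Morrison formula,

$$1\le(W_d)_{ii}=1+u_i^\top\big(D_d^{-1}+U_{-i}^\top U_{-i}\big)^{-1}u_i\le CT.$$

From here on, constants may depend on $T$. With $t=t(d)$, put

$$H_t=I+D_t(S-I)=(I+D_d)^{-1}(I+D_dS).$$

Its inverse $I+\Psi(I-S)$ is bounded. By Lemma 6, the families $F_d=H_t^{-1}D_tU^\top$, $G_d=I-UF_d$ and $W_d$ are regular on $t(\mathcal D_T)$. So are the matrices of the quadratic forms in $\xi$ that appear in

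$$nR(d)/\sigma^2=n+\|\Sigma^{1/2}(F_dy-\theta)\|^2,\qquad n\operatorname{CV}(d)/\sigma^2=\|W_dG_dy\|^2.$$

By Lemma 7, it remains to show that $\mathbb E[\mathcal L(d)-\mathcal L(d^*)]$ lies between $c\rho(d)^2$ and $C\rho(d)^2$.

**Step 2: the means.** For the risk, $\mathbb E(F_*y-\theta)y^\top=0$. For cross-validation, $\mathbb E(W_*G_*y)y^\top=W_*$ is diagonal, while $W_dG_d-W_*G_*$ has zero diagonal. The cross terms vanish in both cases, and

$$\mathbb E[\mathcal L(d)-\mathcal L(d^*)]=\|\Phi(d)\|_F^2, \tag{6}$$

where, respectively,

$$\Phi(d)=\Sigma^{1/2}(F_d-F_*)V_*^{1/2}\qquad\text{or}\qquad\Phi(d)=(W_dG_d-W_*G_*)V_*^{1/2}.$$

The upper bounds follow from (R1).

**Step 3: lower bound for the risk.** The identity $(I+D_dS)F_d=D_dU^\top$ gives

$$(I+D_dS)(F_d-F_*)=D_{d-d^*}U^\top G_*. \tag{7}$$

Hence $H_t(F_d-F_*)=D_{t-t^*}(I+D_*)U^\top G_*$. The matrices $H_t$ and $V_*$ are bounded, and the columns of $U$ have norm at least $c$. Thus $\|F_d-F_*\|_F\ge c\rho(d)$.

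**Step 4: lower bound for cross-validation.** Put $\varphi(d)=\|W_dG_d-W_*G_*\|_F$ and $\Lambda=W_d^{-1}W_*$. Then $\Lambda\succeq cI$ and $\|G_d-\Lambda G_*\|_F\le\varphi(d)$. We have

$$V_d(G_d-\Lambda G_*)V_*\Lambda^{-1}=V_*(\Lambda^{-1}-I)-UD_{d-d^*}U^\top.$$

By Lemma 1(b), for any $T'$,

$$\varphi(d)\ge c_{T'}\,\rho(d)\qquad\text{whenever }d\in\mathcal D_T\text{ and }\|d\|_\infty\le T'. \tag{8}$$

For general $d\in\mathcal D_T$, let $\bar U$ consist of the $k$ columns in groups with $d_g>T'$. Since $T'\bar U\bar U^\top\preceq V_d$, each column of $G_d\bar U$ has norm at most $T'^{-1/2}$. Each column of $\Lambda G_*\bar U$ has norm at least $c$, independently of $T'$. Fixing $T'$ large gives $\varphi(d)\ge c\sqrt k$.

Let $d'=\min(d,T')$, coordinatewise. Then $d'\in\mathcal D_T$ and $|t(d)-t(d')|_+\le\sqrt k$. By (8) and (R1),

$$\rho(d)\le\rho(d')+\sqrt k\le C\varphi(d')+\sqrt k\le C\varphi(d)+C\sqrt k\le C\varphi(d).\qquad∎$$

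### A.5 Proposition 1 and Corollary 1

*Proof of Proposition 1.* We use the hypercube method of Assouad (1983). Of $\Omega$, we need only the bounds on $\|U\|$ and on the column norms. Let $\mathcal Q=\prod_g\{1,1+h_g\}$, where $h_g=c_0/\sqrt{p_g}$ and $c_0\le1$.

Given an estimator, put

$$\widehat\theta=\sqrt n\,\widehat w/\sigma,\qquad e=\widehat\theta-F_dy,\qquad \widehat r=U^\top(y-U\widehat\theta),\qquad r(d)=U^\top G_dy.$$

Then $\widehat\theta-D_d\widehat r=(I+D_dS)e$ and $\widehat r-r(d)=-Se$. The group losses

$$\ell_g(d)=\|\widehat\theta_g-d_g\widehat r_g\|^2+\|\widehat r_g-r_g(d)\|^2$$

therefore satisfy $\sum_g\ell_g(d)\le C\|e\|^2$. If $d\le d'$ are vertices of $\mathcal Q$ that differ only in coordinate $g$, then

$$\ell_g(d)+\ell_g(d')\ge\tfrac12h_g^2\|\widehat r_g\|^2+\|\widehat r_g-r_g(d)\|^2\ge\tfrac14h_g^2\|r_g(d)\|^2.$$

Under $\mathbb P_d$, the vector $r_g(d)$ is centered Gaussian, and $\mathbb E_d\|r_g(d)\|^2=\operatorname{tr}(U_g^\top G_dU_g)\ge cp_g$. By Paley–Zygmund, the right side is at least $2c_1$ with probability at least $1/12$, where $c_1=cc_0^2$.

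The Kullback–Leibler divergence of $N(0,V_{d'})$ from $N(0,V_d)$ is at most $h_g^2\|U_gU_g^\top\|_F^2/4\le L^2c_0^2/4$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/24$. Thus

$$\mathbb P_d(\ell_g(d)\ge c_1)+\mathbb P_{d'}(\ell_g(d')\ge c_1)\ge1/24.$$

For $d$ uniform on $\mathcal Q$, the number of groups with $\ell_g(d)\ge c_1$ has mean at least $K/48$ and is at most $K$. It is therefore at least $K/96$ with probability at least $1/96$. On that event, $\|\Sigma^{1/2}e\|^2\ge cK$.

Finally,

$$n\operatorname{Reg}(\widehat w)/\sigma^2\ge\|\Sigma^{1/2}e\|^2+2e^\top\Sigma(F_dy-\theta).$$

Given $(d,y)$, the last term is symmetric, so it is nonnegative with probability at least $1/2$. ∎

*Proof of Corollary 1.* As IL observe, the optimality conditions give $\widehat w^{\rm gl}(\lambda)=\widehat w(d)$ with $d_g=\|\widehat w^{\rm gl}_{\mathcal G_g}\|/(\lambda\sqrt{p_g/p})$. Comparing the Group Lasso objective with its value at zero gives

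$$\sum_gp_gd_g\le\frac{p\|Y\|^2}{2n\lambda^2}.$$

With probability $1-O(1/n)$, this is at most $Cn$ for all $\lambda\ge\sigma/L$. All these vectors $d$ then lie in $\mathcal D_T$ for a constant $T$. Apply Lemma 3 and (4). ∎

## B Proofs for Section 4

Since $\xi$ is Gaussian, Appendix A applies with any $q$. We take $q=4$.

### B.1 Lemmas 4 and 5

The next lemma uses the classical bound on point evaluations in the Hardy space of a polydisc (see Cole and Gamelin, 1986).

**Lemma 8.** *Let $N_g(\delta)$, $g\le K$, be nonrandom matrix functions that are holomorphic near $\{\delta\in\mathbb C^K:\|\delta\|_\infty\le r\}$ and satisfy $\|N_g\|_F^2\le Cp_g$ there. There is a random $Z_1$ with $\mathbb EZ_1\le CK$ such that*

$$\sum_g\frac{|\langle N_g(\delta)-N_g(0)\rangle|^2}{p_g}\le\frac{2\|\delta\|^2}{r^2}\,Z_1\qquad\text{whenever }\|\delta\|\le r/2.$$

*Proof.* Expand $\langle N_g(\delta)\rangle=\sum_\alpha c_\alpha\delta^\alpha$ and put $H_g=\sum_\alpha|c_\alpha|^2r^{2|\alpha|}$. By Parseval's identity, $H_g$ is the average of $|\langle N_g\rangle|^2$ over the torus of radius $r$. So $\mathbb EH_g\le Cp_g$ by (T1). By Cauchy–Schwarz,

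$$|\langle N_g(\delta)-N_g(0)\rangle|^2\le H_g\Big(\prod_k\frac1{1-|\delta_k|^2/r^2}-1\Big)\le\frac{2\|\delta\|^2}{r^2}H_g.$$

Take $Z_1=\sum_gH_g/p_g$. ∎

*Proof of Lemma 4.* For a small constant $r$, Neumann series show that $G_d$, $W_d$ and $F_d$ are holomorphic and bounded near the complex polydisc $\|d-d^*\|_\infty\le r$. The same then holds for $\Phi(d)$ in (6), and for the matrix $M(d)$ of the quadratic form in $\mathcal L$.

Each term in a directional derivative $\partial_a$ of these functions contains one factor $D_a$. All such derivatives therefore have Frobenius norm at most $C|a|_+$ on the polydisc.

By (6), $\mathbb E\mathcal L$ has zero gradient at $d^*$. Hence $a^\top b_{\mathcal L}=\langle\partial_aM(d^*)\rangle$, and (T1) gives the moment bound.

Define $a^\top J_{\mathcal L}a=\|\partial_a\Phi(d^*)\|_F^2$. Its two-sided bounds follow from Steps 2–4 of Section A.4 on letting $d\to d^*$. For the risk, (7) gives $J_{\mathcal L}=J$.

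Schwarz's lemma, applied to $x\mapsto\partial_\delta\Phi(d^*+x\delta)$ on the disc $|x|\le r/\|\delta\|_\infty$, shows that

$$\|\Phi(d^*+\delta)\|_F^2=\delta^\top J_{\mathcal L}\delta+O(\|\delta\|_\infty|\delta|_+^2).$$

Lemma 8 with $N_g(\delta)=\partial_gM(d^*+\delta)$, integrated along the segment from $0$ to $\delta$, gives

$$\big|\langle M(d^*+\delta)-M(d^*)\rangle-b_{\mathcal L}^\top\delta\big|\le C|\delta|_+\|\delta\|\sqrt{Z_1}.$$

Since $\|\delta\|^2\le|\delta|_+^2/p_{\min}=o_{\mathbb P}(1)$, both errors are $o_{\mathbb P}(K)$. ∎

*Proof of Lemma 5.* In case (a), the first claim is assumed and the third follows from Lemma 2. For the second,

$$|z(h\mathbf 1)-z(h_n\mathbf 1)|_-^2\le|h-h_n|\int_0^L|\partial_xz(x\mathbf 1)|_-^2\,dx,$$

and the integral has mean at most $CK$ by Section A.2.

In case (b), clipping at $L$ does not increase $\rho$, and $\rho(d)\ge c|d-d^*|_+$ on $[0,L]^K$. So (4) for the first pass shows that $|\tilde d-d^*|_+^2=O(K)$ in $L^4$. In particular $\|\tilde d-d^*\|=o_{\mathbb P}(1)$, which gives the first claim. The second follows from Lemma 8, because $z_g(d)$ is a centered quadratic form whose matrix is holomorphic, bounded and of rank at most $p_g$.

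For the third claim, consider $G_dUD_aU^\top G_d$, with $a\in[-1,1]^K$ and $d\in[0,L]^K$. By Lemma 6, this family is regular in the $2K$ parameters $(a,t(d))$, with base point $(0,t^*)$ and each size $p_g$ listed twice. Lemma 7 gives

$$|a^\top z(d)|\le|a|_+^2+\rho(d)^2+Z_2,\qquad\|Z_2\|_{L^4}\le CK.$$

Once $K\le p_{\min}$, every $a$ with $|a|_+=\sqrt K$ lies in $[-1,1]^K$. Hence

$$|z(\tilde d)|_-\le\big(K+\rho(\tilde d)^2+Z_2\big)/\sqrt K.\qquad∎$$

### B.2 Theorem 2(c)

We adapt the van Trees argument (Gill and Levit, 1995) to the data-dependent target $F_dy$. Draw the variables $(d_g-d_g^*)/\epsilon_n$ independently from the density proportional to $(1-x^2)^4$ on $[-1,1]$. The score of this density has a finite fourth moment. Below, $\mathbb E$ averages over both $d$ and $y$.

Put $e=\sqrt n\,\widehat w/\sigma-F_dy$. Since $F_dy$ is the posterior mean of $\theta$ under $\mathbb P_d$, the prior average of $\mathcal E_d$ equals $\mathbb E\|\Sigma^{1/2}e\|^2$. We may assume this is finite.

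Let $\psi$ be the gradient in $d$ of the joint log-density of $(d,y)$. The Fisher information of $N(0,V_d)$ is one half of the matrix $A$ with pilot $d$. The prior information is $C\epsilon_n^{-2}I\preceq o(1)A_*$. Therefore

$$\mathbb E\psi\psi^\top\preceq(1+o(1))A_*/2,\qquad\mathbb E|\psi|_-^4\le CK^2.$$

Put $\vartheta=2A_*^{-1}\psi$, and let $\dot F_a=(I+D_*S)^{-1}D_aU^\top G_*$ be the derivative of $F_d$ at $d^*$ in the direction $a$. A subscript $g$ denotes the $g$-th coordinate direction. Integration by parts in $d$, for fixed $y$, gives

$$\mathbb E\big[e^\top\Sigma\dot F_\vartheta y\big]=2\sum_{g,h}(A_*^{-1})_{gh}\,\mathbb E\big[(\partial_hF_d\,y)^\top\Sigma\dot F_gy\big]=\kappa_*+O(\epsilon_nK). \tag{9}$$

The last equality holds because $\operatorname{tr}\big((\partial_aF_d)^\top\Sigma\dot F_{a'}V_d\big)$ differs from $a^\top Ja'$ by at most $C\epsilon_n|a|_+|a'|_+$.

Next, $\|\Sigma^{1/2}\dot F_\vartheta y\|^2=\vartheta^\top\widehat J\vartheta$, where $\widehat J_{gh}=y^\top\dot F_g^\top\Sigma\dot F_hy$. We have $\mathbb E_d\widehat J\preceq(1+L\epsilon_n)J$. Moreover,

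$$\dot F_g^\top\Sigma\dot F_h=G_*U_g\Theta_{gh}U_h^\top G_*,\qquad\Theta=(I+SD_*)^{-1}\Sigma(I+D_*S)^{-1}.$$

The matrix $\Theta$ is bounded, so its blocks satisfy $\sum_h\|\Theta_{gh}\|_F^2\le Cp_g$. By (T1),

$$\mathbb E\sum_{g,h}\frac{(\widehat J_{gh}-\mathbb E_d\widehat J_{gh})^2}{p_gp_h}\le\frac{CK}{p_{\min}}.$$

Cauchy–Schwarz and $\mathbb E|\vartheta|_+^4\le CK^2$ now give

$$\mathbb E\,\vartheta^\top\widehat J\vartheta\le(1+o(1))\kappa_*+CK\sqrt{K/p_{\min}}=\kappa_*+o(K). \tag{10}$$

By (9), (10) and Cauchy–Schwarz,

$$\mathbb E\|\Sigma^{1/2}e\|^2\ge\frac{(\kappa_*-o(K))^2}{\kappa_*+o(K)}=\kappa_*-o(K).\qquad∎$$

### B.3 Corollary 2

Let $\bar U$ contain the columns of one or two groups, so that it has $k=o(n)$ columns. Let $\bar D$ and $\bar D'$ be the corresponding blocks of $D_*$ and $D_{\tilde d}$. A superscript $-$ marks matrices computed without these columns.

For a bounded symmetric $M$ independent of $\bar U$, a net argument and the Gaussian form of (T2) give

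$$\mathbb P\big(\|\bar U^\top M\bar U-n^{-1}\operatorname{tr}(M)I\|>\eta\big)\le2\cdot9^ke^{-c\eta^2n},\qquad0<\eta<1.$$

We apply this, with a union bound over pairs of groups, to

$$M=G_*^-,\qquad \tilde G^-,\qquad \tilde G^-V_*^-\tilde G^-,\qquad (F_*^-)^\top F_*^-.$$

Restoring the omitted columns changes each normalized trace by $O(k/n)$. We also use the identities

$$\tilde G\bar U=\tilde G^-\bar U(I+\bar D'\bar U^\top\tilde G^-\bar U)^{-1},\qquad V_*=V_*^-+\bar U\bar D\bar U^\top,\qquad(I+D_*S)^{-1}=I-F_*U,$$

together with the analogue of the first for $G_*$.

Put $\tilde\mu=\operatorname{tr}\tilde G/n$ and $\nu=\operatorname{tr}(\tilde GV_*\tilde G)/n$, and let $\bar\Theta$ be the block of $\Theta$ on the selected groups. Uniformly over pairs of groups, in operator norm,

$$\begin{aligned}
\bar U^\top\tilde G\bar U&=\tilde\mu(I+\tilde\mu\bar D')^{-1}+o_{\mathbb P}(1),\\
\bar U^\top\tilde GV_*\tilde G\bar U&=(\nu I+\tilde\mu^2\bar D)(I+\tilde\mu\bar D')^{-2}+o_{\mathbb P}(1),\\
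\bar U^\top G_*\bar U&=\mu(I+\mu\bar D)^{-1}+o_{\mathbb P}(1),\\
\bar\Theta&=(1+\chi)(I+\mu\bar D)^{-2}+o_{\mathbb P}(1).
\end{aligned}$$

Note that $J_{gh}=\operatorname{tr}(\Theta_{gh}U_h^\top G_*U_g)$. After division by the common group size, $A$, $B$ and $J$ are therefore within $o_{\mathbb P}(1)$, uniformly over entries, of diagonal matrices with entries

$$\frac{\tilde\mu^2}{(1+\tilde\mu\tilde d_g)^2},\qquad\frac{(\nu+\tilde\mu^2d_g^*)^2}{(1+\tilde\mu\tilde d_g)^4},\qquad\frac{(1+\chi)\mu}{(1+\mu d_g^*)^3}.$$

The three normalized matrices have bounded absolute row sums, because they are formed from blocks of matrices with bounded operator norm. Each approximation error thus has squared Frobenius norm $o_{\mathbb P}(K)$. The normalized $A$ and its diagonal approximation both have bounded inverses. Replacing all three matrices by their approximations therefore changes $2\operatorname{tr}(JA^{-1}BA^{-1})$ by $o_{\mathbb P}(K)$. Substituting $\varrho=\mu\nu/\tilde\mu^2$ gives the stated formula. ∎
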